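\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calI}{\mathcal{I}}

\title{\textbf{The Price of Allowance $(1+\eps)D$\\ in Single-Source Unsplittable Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-source flow can be made unsplittable while exceeding each arc load by at most the largest demand $D$, but not always at the same cost. We bound what must be paid at allowances slightly above $D$. For every digraph, arbitrary demands, nonnegative arc costs and $0<\eps\le1$, a polynomial-time algorithm finds an unsplittable routing with overload at most $(1+\eps)D$ and at most $1+12/\eps$ times the fractional cost. The constant-factor theorem of Kumar and Swamy uses overload $4D$, and no overload below $D$ is achievable in general.

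In acyclic networks the rounding also respects the cheap selections through which flow instances realise independence systems. Let $\Gamma(\lambda)$ be the worst ratio, at overload $\lambda D$, between the integral and fractional weight of primary terminals that miss their unique zero-cost paths. We prove that $\Gamma(1)=\infty$ and, as $\eps\to0$,
\[
1/\eps\ \le\ \Gamma(1+\eps)\ \le\ (2+o(1))/\eps .
\]
When each primary terminal is a sink that receives the rest of its demand on a direct arc, the ratio is exactly $1/(\lambda-1)$ for $1<\lambda\le2$. These lower bounds concern cheap selection, not arc costs.
\end{abstract}

\section{Introduction}

Suppose that a flow $x$ carries demands of size at most $D$ from one source to a set of terminals. Dinitz, Garg, and Goemans proved that each demand can be put on a single path so that no arc $a$ carries more than $x_a+D$ \cite{dgg}. The constant is optimal: consider one terminal whose demand is spread over many parallel arcs. Goemans conjectured that the rounding need not raise the cost, and Rybin found a counterexample in July 2026 \cite{rybin}.

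Afrasyab generalised the conflict mechanism behind that counterexample \cite{afrasyab}. Certain terminals are declared primary, and a primary terminal is selected when it uses its unique zero-cost path. At allowance $D$, the selectable sets can form any loopless independence system, and the fractional flow can violate an inequality valid for that system, such as an odd-cycle inequality.

These constructions show that something is lost at allowance $D$. They leave open how much can be lost, and how fast the loss falls as the allowance grows. We study both questions for arc costs and for cheap selection. In each case, any allowance above $D$ bounds the loss independently of the network. For cheap selection we determine the order of the loss.

\subsection{Contributions}

\begin{enumerate}
\item In every acyclic instance and for $0<\eps\le1$, we construct a random routing whose overload never exceeds $(1+\eps)D$. Its expected load on each arc is $O(1/\eps)$ times the fractional load. Each primary terminal misses its zero-cost path with probability $O(1/\eps)$ times the fraction of its demand that does so (Theorem~\ref{thm:main}).
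\item For nonnegative arc costs in any digraph, a deterministic version has cost factor $1+12/\eps$ (Theorem~\ref{thm:cost}). Hence $D$ is the infimum of the allowances that admit a constant cost factor.
\item For $1\le\lambda<2$ and $0<q<2-\lambda$, every finite loopless independence system is realised at allowance $\lambda D$ with all fractional selection values equal to $q$ (Theorem~\ref{thm:real}). Thus the order $1/\eps$ in the selection guarantee is optimal.
\item We determine the selection gap within a factor $2+o(1)$ as $\eps\to0$. For instances with direct alternatives we determine it exactly for $1\le\lambda\le2$ (Theorem~\ref{thm:gap}).
\end{enumerate}

\subsection{Scope}

We do not decide whether some allowance $O(D)$ permits exact cost preservation. We also do not show that the order $1/\eps$ is necessary for arc costs alone, and we give no arc-cost bound at allowance exactly $D$. The arguments are short and rest on two existing ideas: the double rounding of Kumar and Swamy \cite{ks} and the incidence gadget of Afrasyab \cite{afrasyab}.

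\section{Related work}

Skutella obtained a cost-preserving routing with loads at most $2x_a+D$ \cite{skutella}. Cost can be preserved with allowance $D$ when the demands form a divisibility chain \cite{skutella,ms} and in series-parallel digraphs \cite{sp}. Allowance $2D$ suffices in planar acyclic digraphs \cite{tvz}. Swamy, Traub, Vargas Koch, and Zenklusen derived cost guarantees from two-sided error bounds \cite{stvz}. The conjectured two-sided bound $D$ of Morell and Skutella \cite{ms} was disproved in \cite{blrt}.

The closest work is that of Kumar and Swamy \cite{ks}. For general instances they obtain cost factor $3$ with allowance $4D$, cost factor $1+\delta$ with allowance $O(\log(1/\delta))D$, and exact cost preservation with allowance $O(\log|T|)D$, where $T$ is the set of terminals. For the first of these results, they round twice to multiples of half the largest demand, which makes the support of the flow cheap, and then apply the theorem of \cite{dgg}. Lemma~\ref{lem:split} below is their double rounding, in randomised form and with an arbitrary unit.

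We make two additions to that method. One fine unit serves all demands above $\Theta(\eps D)$, so a rounding error of $D$ is paid only once. The rounding is also performed in a network with a second copy of the zero-cost paths. This copy records which terminals use those paths, information that arc loads alone do not contain.

The construction in Section~\ref{sec:real} is the gadget of \cite{afrasyab} with every incidence repeated. The rounding in Lemma~\ref{lem:tree} is a weighted form of standard pipage rounding \cite{as}.

\section{Model and definitions}

Let $G=(V,A)$ be an acyclic digraph, possibly with parallel arcs. It has a source $s$, terminals $T\subseteq V\setminus\{s\}$ with demands $d_t>0$, and arc costs $c\ge0$. Put $D=\max_t d_t$. An \emph{instance} also specifies a flow $x\ge0$ from $s$ that meets the demands. Every flow in an acyclic digraph decomposes into source--terminal paths. We write $\chi^P$ for the incidence vector of a path $P$. Running times refer to rational input.

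A \emph{routing} chooses an $s$--$t$ path $P_t$ for each terminal and has load $y=\sum_td_t\chi^{P_t}$. It is \emph{$\lambda$-good} if $y_a\le x_a+\lambda D$ for all $a\in A$.

As in \cite{afrasyab}, there is a set $E\subseteq T$ of \emph{primary} terminals, each with exactly one zero-cost path $Z_i$. A routing \emph{selects} $i\in E$ if $P_i=Z_i$, and \emph{misses} $i$ otherwise.

\begin{definition}[Selection vector]
A vector $q\in[0,1]^E$ is a \emph{selection vector} of $x$ if
\[
\sum_{i\in E}q_id_i\chi^{Z_i}\le x.
\]
The pair $(x,q)$ has \emph{direct alternatives} if every $i\in E$ has no outgoing arc and is entered by a positive-cost arc $(s,i)$ carrying at least $(1-q_i)d_i$.
\end{definition}

The realisations in \cite{afrasyab} have direct alternatives.

\begin{definition}[Selection gap]
Let $\Gamma(\lambda)$ be the infimum of the numbers $\alpha$ with the following property. For every instance, every selection vector $q$ and all weights $w\in\mathbb R^E_{\ge0}$, some $\lambda$-good routing misses a set of weight at most
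\[
\alpha\sum_{i\in E}w_i(1-q_i).
\]
Define $\Gamma_{\rm dir}(\lambda)$ in the same way, using only pairs with direct alternatives.
\end{definition}

This parameter limits how far $q$ can violate a valid inequality. Suppose that every set selected by a $\lambda$-good routing has weight at most $\beta$. When $\Gamma(\lambda)$ is finite,
\[
w(E)-\beta\le\Gamma(\lambda)\,\bigl(w(E)-w^Tq\bigr).
\]

We use two known results.

\begin{itemize}
\item[(DGG)] Given a flow $z$ whose demands are at most $\Delta$, one can find in polynomial time a routing that uses only arcs with $z_a>0$ and has load at most $z_a+\Delta$ on each of them \cite{dgg}.
\item[(INT)] Suppose that all demands of $z$ are multiples of $u>0$. Then $z$ is a convex combination of flows $f$ with the same demands and with $f_a\in\{u\lfloor z_a/u\rfloor,\,u\lceil z_a/u\rceil\}$ for every arc. This is integrality of the flow polytope. Such a combination, or a cheapest such $f$, can be found in polynomial time.
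\end{itemize}

To \emph{round $z$ with unit $u$} means to sample $f$ from the combination in (INT). Then $\Ex f=z$ and $f\le z+u$ coordinatewise.

\section{A general rounding theorem}\label{sec:main}

\subsection{Construction}

The paths $Z_i$ form an arborescence $B$ rooted at $s$. Indeed, if $Z_i$ and $Z_j$ entered a vertex by different arcs, the prefix of $Z_j$ followed by the suffix of $Z_i$ would be a second zero-cost path to $i$.

Build an acyclic digraph $G^+$ by adding to $G$:
\begin{itemize}
\item a copy $B'$ of $B$ that shares only the root $s$ with $G$, where $v'$ and $a'$ denote the copies of $v$ and $a$;
\item a new sink $t^+$ and an arc $b_t=(t,t^+)$ for each $t\in T$; and
\item an arc $(i',i^+)$ for each $i\in E$.
\end{itemize}
The demand $d_t$ is now located at $t^+$. For a flow $\xi$ in $G^+$, define its \emph{projection} to $G$ by $(\pi\xi)_a=\xi_a+\xi_{a'}$. The second term is absent when $a\notin B$. Every $s$--$t^+$ path projects to an $s$--$t$ path. For $i\in E$, the only $s$--$i^+$ path avoiding $b_i$ projects to $Z_i$.

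Given a selection vector $q$, send $q_id_i$ to each $i^+$ through $B'$. The remainder $x-\sum_iq_id_i\chi^{Z_i}$ is a flow for the remaining demands. Send it through $G$ and the arcs $b_t$. The resulting flow $x^+$ satisfies
\begin{equation}\label{eq:lift}
\pi x^+=x,\qquad x^+(b_i)=(1-q_i)d_i\quad(i\in E).
\end{equation}
Fix a path decomposition of $x^+$. It assigns a subflow to each set of terminals.

\subsection{Rounding a class of demands}

\begin{lemma}[Double rounding]\label{lem:split}
Let $\xi$ be a flow in $G^+$ that sends $\delta_t\ge u>0$ to $t^+$ for each $t$ in a set $T'\subseteq T$, and has no other demands. One can sample in polynomial time a flow $\hat\xi$ with the same demands such that:
\begin{enumerate}
\item[(a)] $\Ex\hat\xi=\xi$, and $\hat\xi\le\xi+2u$ always;
\item[(b)] $\Pr[\hat\xi_e>0]\le2\xi_e/u$ for every arc $e$; and
\item[(c)] $\Pr[\hat\xi(b_t)>0]\le(1/u+1/\delta_t)\,\xi(b_t)$ for every $t\in T'$.
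\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta_t=k_tu+r_t$, where $k_t\ge1$ is an integer and $0\le r_t<u$. Decompose $\xi=\sum_t\xi^t$ by destination, and put
\[
z=\sum_t(u/\delta_t)\,\xi^t\le\xi .
\]
This flow sends $u$ to each sink. Round it with unit $u$ to obtain $f$. Then $f=u\sum_t\chi^{F_t}$, with one path $F_t$ to each $t^+$. Define
\[
g=\sum_tr_t\chi^{F_t},\qquad z^*=(\xi-z)+(f-g).
\]
Both brackets are nonnegative, and $z^*$ sends $(\delta_t-u)+(u-r_t)=k_tu$ to $t^+$. Conditionally on $f$ and its paths, round $z^*$ with unit $u$ to obtain $h$. Set $\hat\xi=g+h$. This flow has the required demands, and
\begin{equation}\label{eq:errors}
\hat\xi-\xi=(f-z)+(h-z^*).
\end{equation}
Each bracket has mean zero and is at most $u$, which proves (a).

Since $g\le f$, the inequality $\hat\xi_e>0$ implies $f_e+h_e\ge u$. Also $\Ex f=z$ and $\Ex h\le\Ex\hat\xi=\xi$. Markov's inequality therefore gives
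\[
\Pr[\hat\xi_e>0]\le(z_e+\xi_e)/u .
\]
Part (b) follows from $z\le\xi$. Only flow destined for $t^+$ uses $b_t$, so $z(b_t)=(u/\delta_t)\xi(b_t)$. This proves (c).
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Let $\hat\xi$ be a flow in $G^+$ for a set $T'\subseteq T$, with the original demands $d_t\le\Delta$. One can find in polynomial time a routing of $T'$ in $G$ that selects every $i\in E\cap T'$ with $\hat\xi(b_i)=0$ and satisfies
\[
y_a\le(\pi\hat\xi)_a+\Delta\cdot\mathbf 1[(\pi\hat\xi)_a>0]\qquad(a\in A).
\]
\end{lemma}

\begin{proof}
Decompose $\hat\xi$ into paths. If $i$ is primary and $\hat\xi(b_i)=0$, all of its demand lies on the copy of $Z_i$. Route these terminals on their paths $Z_i$ and remove their flow from $\hat\xi$. Project the remaining flow to $G$ and apply (DGG).
\end{proof}

\begin{lemma}[One class]\label{lem:class}
Let $T'\subseteq T$ have demands in $[u,\Delta]$, and let $\xi$ be its subflow of $x^+$. One can sample in polynomial time a routing of $T'$ such that
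\[
y\le\pi\xi+4u+\Delta\ \text{ always},\qquad \Ex y\le(1+2\Delta/u)\,\pi\xi,
\]
and each $i\in E\cap T'$ is missed with probability at most $(1+d_i/u)(1-q_i)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} and then Lemma~\ref{lem:complete}. At most two arcs project to any $a\in A$. Hence (a) gives $\pi\hat\xi\le\pi\xi+4u$, and (b) gives
\[
\Pr[(\pi\hat\xi)_a>0]\le2(\pi\xi)_a/u.
\]
Together with $\Ex\hat\xi=\xi$, these prove the two load bounds. The last claim follows from (c) and \eqref{eq:lift}.
\end{proof}

\begin{lemma}[Small demands]\label{lem:small}
For $u>0$, let $\xi$ be the subflow of $x^+$ belonging to the terminals with $d_t<u$. One can sample in polynomial time a routing of these terminals with $y\le\pi\xi+6u$ always and $\Ex y\le5\,\pi\xi$. It misses each primary terminal $i$ among them with probability at most $3(1-q_i)$.
\end{lemma}

\begin{proof}
For $j\ge1$, put $u_j=2^{-j}u$ and apply Lemma~\ref{lem:class} to the demands in $[u_j,2u_j)$, with $\Delta=2u_j$. At most $|T|$ classes are nonempty. Their overloads sum to at most $\sum_{j\ge1}6u_j=6u$, and the other two bounds hold in every class.
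\end{proof}

\begin{theorem}[General rounding]\label{thm:main}
Let $q$ be a selection vector in an acyclic instance, and let $0<\eps\le1$. One can sample in polynomial time a routing that is always $(1+\eps)$-good and satisfies
\begin{align*}
\Ex y_a&\le(1+20/\eps)\,x_a &&(a\in A),\\
\Pr[i\text{ is missed}]&\le(1+10/\eps)(1-q_i) &&(i\in E).
\end{align*}
\end{theorem}

\begin{proof}
Put $u=\eps D/10$. Route all terminals with $d_t\ge u$ as one class by Lemma~\ref{lem:class}, with $\Delta=D$. Route the others by Lemma~\ref{lem:small}. The total overload is at most
\[
(4u+D)+6u=(1+\eps)D.
\]
The factors for the first class are at most $1+20/\eps$ and $1+10/\eps$. They dominate the factors $5$ and $3$ for the small demands.
\end{proof}

\section{Arc costs}

If only arc costs matter, the copy $B'$ can be omitted and the algorithm needs no randomness.

\begin{theorem}[Constant cost factor]\label{thm:cost}
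Let $x$ be a single-source flow in any digraph with arc costs $c\ge0$, and let $0<\eps\le1$. A deterministic polynomial-time algorithm finds a routing with
\[
y\le x+(1+\eps)D,\qquad c^Ty\le(1+12/\eps)\,c^Tx .
\]
For every $\lambda<1$, there is an instance with no $\lambda$-good routing.
\end{theorem}

\begin{proof}
Cancel cycles and delete arcs without flow. This increases neither loads nor cost, so we may assume that $G$ is acyclic. Take $E=\emptyset$ and give the arcs $b_t$ cost zero.

Consider a class with demands in $[u,\Delta]$ and subflow $\xi$. In the proof of Lemma~\ref{lem:split}, choose $f$ and $h$ to be cheapest roundings in (INT). Then $c^Tf\le c^Tz\le c^T\xi$ and $c^Th\le c^Tz^*$. By \eqref{eq:errors},
\[
c^Th\le c^T\hat\xi\le c^T\xi .
\]
Apply (DGG) to $\hat\xi$. Every arc in its support has $f_a+h_a\ge u$, so
\[
c^Ty\le c^T\hat\xi+\frac{\Delta}{u}\,c^T(f+h)\le\Bigl(1+\frac{2\Delta}{u}\Bigr)c^T\xi .
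\]
The overload of the class is at most $2u+\Delta$.

Now set $u=\eps D/6$ and use the same classes as before. Demands of size at least $u$ contribute overload at most $2u+D$ and have cost factor $1+12/\eps$. The class $[u_j,2u_j)$ contributes at most $4u_j$ and has cost factor $5$. The total overload is at most $D+6u=(1+\eps)D$.

For the last claim, spread one unit demand evenly over $N$ parallel arcs. Every routing overloads one of them by $1-1/N$.
\end{proof}

\begin{corollary}
Suppose that all arc capacities are at least $D$ and admit a fractional flow. For $0<\eps\le1$, one can find in polynomial time a routing whose loads are at most $2+\eps$ times the capacities and whose cost is at most $1+12/\eps$ times the minimum fractional cost.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cost} to a minimum-cost feasible flow.
\end{proof}

\section{Realisations with a prescribed selection vector}\label{sec:real}

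An independence system is \emph{loopless} if all its minimal forbidden sets have at least two elements. The universal construction of \cite{afrasyab} has allowance $D$ and selection value $1/4$. Spreading each auxiliary demand over more resources lets us raise both parameters.

\begin{theorem}[Prescribed realisation]\label{thm:real}
Let $\calI\subseteq2^E$ be a finite loopless independence system. Let $1\le\lambda<2$ and $0<q<2-\lambda$. There is an acyclic unit-demand instance with selection vector $(q,\dots,q)$ and direct alternatives in which the sets selected by $\lambda$-good routings are exactly the members of $\calI$.
\end{theorem}

\begin{proof}
Choose an integer $R$ with $1/(2R)<2-\lambda-q$. For $i\in E$, list the minimal forbidden sets containing $i$, repeating each one $R$ times. Call the list $F_{i,1},\dots,F_{i,m_i}$. Create the zero-cost chain
\[
s\to u_{i,1}\to v_{i,1}\to u_{i,2}\to v_{i,2}\to\cdots\to v_{i,m_i}\to i .
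\]
If $m_i=0$, the chain is a single zero-cost arc. Add a direct arc $(s,i)$ and approaches $(s,u_{i,j})$ for $j\ge2$, all of cost one. Each minimal forbidden set $F$ has an auxiliary terminal $a_F$. Whenever $F_{i,j}=F$, add a zero-cost arc $(v_{i,j},a_F)$ and call $(u_{i,j},v_{i,j})$ a \emph{resource} of $F$. The digraph is acyclic, and the chain is the only zero-cost path to $i$.

Primary terminal $i$ receives $q$ along its chain and $1-q$ directly. Terminal $a_F$ receives $1/(R|F|)$ on each path $s\to u_{i,j}\to v_{i,j}\to a_F$ with $F_{i,j}=F$. Every resource $r$ of $F$ then satisfies
\[
x_r+\lambda=q+\frac1{R|F|}+\lambda<2 .
\]
A $\lambda$-good routing therefore uses each resource at most once.

The only arc entering $v_{i,j}$ is its resource. Hence every path to $a_F$, whatever prefix it borrows, uses a resource of $F$. That resource lies on the chain of some $i\in F$, and this terminal cannot be selected. The selected set thus contains no minimal forbidden set.

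Conversely, let $S\in\calI$. Route the members of $S$ along their chains and the other primary terminals directly. For each $F$, choose $i\in F\setminus S$ and $j$ with $F_{i,j}=F$, and use the path $s\to u_{i,j}\to v_{i,j}\to a_F$. All these paths are arc-disjoint. The routing is therefore $\lambda$-good and selects exactly $S$.
\end{proof}

\section{The selection gap}

For direct alternatives, we can round on the arborescence $B$ alone. For $a\in B$, let $E_a$ be the set of primary terminals whose zero-cost paths contain $a$.

\begin{lemma}[Rounding on a tree]\label{lem:tree}
For $L\subseteq E$ and $\rho\in[0,1]^L$, there is a random set $U\subseteq L$ with $\Pr[i\in U]=\rho_i$ such that always
\[
\sum_{i\in U\cap E_a}d_i\ \ge\ \sum_{i\in L\cap E_a}d_i\rho_i-D\qquad(a\in B).
\]
\end{lemma}

\begin{proof}
Process the vertices of $B$ from the leaves to the root. While the subtree of the current vertex contains two fractional coordinates $i$ and $j$, move them along the direction $(1/d_i,-1/d_j)$ or its opposite until one becomes integral. Choose the direction at random so that the expected change is zero. After processing the root, round any remaining fractional coordinate to $1$ with probability equal to its value. Let $U$ be the support of the resulting vector. All marginals are preserved.

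Once the head of $a$ has been processed, the demand-weighted sum over $L\cap E_a$ still has its initial value, and at most one coordinate in this set is fractional. Later steps can change only that coordinate. They therefore change the sum by at most $D$.
\end{proof}

\begin{theorem}[Direct alternatives]\label{thm:direct}
Suppose that $(x,q)$ has direct alternatives and $1<\lambda\le2$. There is a distribution on $\lambda$-good routings under which each $i\in E$ is missed with probability at most $(1-q_i)/(\lambda-1)$.
\end{theorem}

\begin{proof}
Put $\theta=\lambda-1$ and $L=\{i\in E:1-q_i<\theta\}$. Apply Lemma~\ref{lem:tree} with $\rho_i=(1-q_i)/\theta$. Select the terminals of $L\setminus U$, and route every other primary terminal on its direct arc. The required probability bounds hold both inside and outside $L$.

Fix $a\in B$ and let $\Lambda=\sum_{i\in L\cap E_a}(1-q_i)d_i$. The load of the primary terminals on $a$ exceeds $\sum_{i\in E_a}q_id_i$ by at most
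\[
\Lambda-\sum_{i\in U\cap E_a}d_i\ \le\ \Lambda-\max\{0,\ \Lambda/\theta-D\}.
\]
If $\Lambda\le\theta D$, this is at most $\theta D$. Otherwise it equals $D-\Lambda(1/\theta-1)$, which is again at most $\theta D$ because $\theta\le1$.

Subtract from $x$ the flow $q_id_i$ on $Z_i$ and the flow $(1-q_i)d_i$ on the direct arc, for every $i\in E$. What remains is a flow for $T\setminus E$. Route it by (DGG). It does not enter any primary terminal, since these are sinks. Thus each direct arc has load at most $D$, and every other arc has overload at most $\theta D+D=\lambda D$.
\end{proof}

\begin{theorem}[Selection gap]\label{thm:gap}
We have $\Gamma(1)=\Gamma_{\rm dir}(1)=\infty$ and
\[
\Gamma_{\rm dir}(\lambda)=\frac1{\lambda-1}\qquad(1<\lambda\le2).
\]
For unrestricted acyclic instances,
\[
\frac1\eps\le\Gamma(1+\eps)\le1+\frac{10}\eps\qquad(0<\eps\le1).
\]
If $\eps\le1/4$, then also $\Gamma(1+\eps)\le2/\eps+10/\sqrt\eps$.
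\end{theorem}

\begin{proof}
For $1\le\lambda<2$, apply Theorem~\ref{thm:real} to the stable sets of the complete graph on $m$ vertices, and use unit weights. Every $\lambda$-good routing misses at least $m-1$ terminals, while the fractional value is $m(1-q)$. Letting $m\to\infty$ and $q\uparrow2-\lambda$ gives $\Gamma_{\rm dir}(\lambda)\ge1/(\lambda-1)$. At $\lambda=1$ the ratio is unbounded.

For $\lambda=2$, take $m$ unit-demand primary terminals with $q_i=1/2$ and direct alternatives, whose zero-cost paths share one arc. At most $m/2+2$ of them can be selected. Hence $\Gamma_{\rm dir}(2)\ge1$.

Taking expectations in Theorems~\ref{thm:direct} and~\ref{thm:main} gives the upper bounds $1/(\lambda-1)$ and $1+10/\eps$. Since $\Gamma\ge\Gamma_{\rm dir}$, only the last assertion remains.

For that assertion we use two units,
\[
\eta=\frac{\eps(1-\sqrt\eps)D}{2},\qquad u=\frac{\eps^{3/2}D}{10},
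\]
so that $2\eta+10u=\eps D$. Write each demand $d_t\ge u$ as $k_t\eta+\delta_t$, where $k_t\ge0$ is an integer and $u\le\delta_t<u+\eta$. Split the subflow of each such terminal proportionally into parts of sizes $k_t\eta$ and $\delta_t$. Round the sum of the first parts with unit $\eta$. Apply Lemma~\ref{lem:split} with unit $u$ to the sum of the second parts. Add the two results and apply Lemma~\ref{lem:complete} with $\Delta=D$. Route the demands below $u$ by Lemma~\ref{lem:small}.

The total overload is at most
\[
2(\eta+2u)+D+6u=(1+\eps)D.
\]
Let $i$ be primary with $d_i\ge u$. The first rounded flow has expected value $(1-q_i)k_i\eta$ on $b_i$, so it uses that arc with probability at most $(1-q_i)k_i$. By Lemma~\ref{lem:split}(c), the second does so with probability at most $(1-q_i)(1+\delta_i/u)$. Thus $i$ is missed with probability at most $1-q_i$ times
\[
\frac D\eta+2+\frac\eta u
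\ \le\ \frac2\eps(1+2\sqrt\eps)+2+\frac5{\sqrt\eps}
\ \le\ \frac2\eps+\frac{10}{\sqrt\eps},
\]
where both inequalities use $\sqrt\eps\le1/2$. The small demands have factor $3$, which is smaller. Taking expectations completes the proof.
\end{proof}

\section{Discussion and limitations}

For direct alternatives, Theorems~\ref{thm:real} and~\ref{thm:direct} identify $2-\lambda$ as the critical uniform selection value when $1<\lambda<2$. Below it, every finite loopless independence system can be realised. Above it, large complete graphs cannot be realised, since that would require $m-1\le m(1-q)/(\lambda-1)$. At $\lambda=2$, a pair with direct alternatives violates no valid inequality with nonnegative coefficients.

The lower bound does not transfer to arc costs. In the gadget, a primary terminal may enter its chain through a late approach. It is then missed, but its additional arc cost may be small compared with what the auxiliary terminals already pay for approaches. The optimal arc-cost factor at allowance $(1+\eps)D$ is therefore not determined here.

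For cheap selection in unrestricted instances, the upper and lower bounds differ asymptotically by a factor of two. This factor arises because an arc of $B$ receives rounding errors from both of its copies in $G^+$. We do not know whether it is necessary.

\section{Conclusion}

Every allowance strictly above $D$ admits a rounding whose cost factor is independent of the network and the demands. In acyclic instances, the same rounding limits how far a fractional selection vector can violate the inequalities of a realised independence system. That loss is unbounded at allowance $D$ and is $\Theta(1/\eps)$ at allowance $(1+\eps)D$ for $0<\eps\le1$. The next questions are whether the same order is necessary for arc costs, and whether $\Gamma(1+\eps)$ is asymptotic to $1/\eps$.

\end{document}
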